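# $O(r)$ CONVERGENCE OF THE MODIFIED BARRIER FUNCTION METHOD FOR STRICTLY FEASIBLE CONVEX QUADRATICALLY CONSTRAINED AND GEOMETRIC PROGRAMMES WITH BOUNDED SOLUTION SETS

Claude

*Autonomous unpublished manuscript*

## Abstract

Jittorntrum and Osborne showed that a logarithmic barrier weighted by the latest multiplier estimates converges at rate $O(r)$ without strict complementarity, given independent active gradients and second-order sufficiency. Here both conditions are removed for a class of convex problems with a strictly feasible point and a nonempty bounded solution set. The class contains all such quadratically constrained and geometric programmes. If $r$ is reduced by a bounded factor at each step, the distance to the solution set is $O(r)$, however degenerate the problem. For degenerate programmes of these two kinds the classical barrier has exact order $r^{1/2^d}$, where the degree of degeneracy $d$ can grow linearly with the dimension. In the quadratically constrained case, with $n$ variables and $m$ constraints, a faster reduction of $r$ gives a point within $\varepsilon$ of the solution set in $O(n^2\sqrt m\,\log(1/\varepsilon))$ Newton steps, once $\varepsilon$ is below a problem-dependent threshold. The $O(r)$ result is false for general convex polynomials.

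## 1. Introduction

In two papers [5, 6] Jittorntrum and Osborne studied how fast barrier function methods solve the mathematical programming problem (MPP)

$$\min_{x\in S} f(x):\qquad S=\{x\in R^n;\ g_i(x)\ge 0,\ i=1,\ldots,m\}. \tag{1.1}$$

We take $f$ and the $-g_i$ to be convex and continuously differentiable on $R^n$, and we assume throughout that

(A1) there is a point $\hat x$ with $g_i(\hat x)>0$ for all $i$, and

(A2) the solution set $X^*$ is nonempty and bounded.

These are the usual conditions for a barrier method to be defined [2]. We write $f^*$ for the minimum value and $D(x)$ for the Euclidean distance from $x$ to $X^*$. For positive weights $w_i$ let

$$M(x,w)=f(x)-\sum_{i=1}^m w_i\log g_i(x). \tag{1.2}$$

The *classical algorithm* sets every $w_i$ equal to $r$ and follows a minimizer $x(r)$ as $r\to0$. The *modified algorithm*, proposed by Osborne [11] and analysed in [6], starts from any $u^{(0)}>0$ and any sequence $r_k$ decreasing to zero. At step $k$ it finds a minimizer $x^{(k)}$ of $M(x,r_ku^{(k-1)})$ and sets

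$$u_i^{(k)}=r_ku_i^{(k-1)}/g_i(x^{(k)}),\qquad i=1,\ldots,m. \tag{1.3}$$

We allow inexact minimization. It is enough that $x^{(k)}$ be strictly feasible and satisfy

$$\|\nabla_xM(x^{(k)},r_ku^{(k-1)})\|\le \pi_k,\qquad \pi_k=r_1r_2\cdots r_k. \tag{1.4}$$

Suppose for the moment that the active gradients are independent and that the second-order sufficiency conditions hold. Then the classical error is of order $r$ under strict complementarity and of order $r^{1/2}$ without it [5]. The modified algorithm with $r_k=r_{k-1}/c$ has error $O(r_k)$ in both cases [6]. However, these hypotheses admit only the mildest kind of degeneracy, as the following standard chain of parabolas shows.

EXAMPLE 1.1.

$$\text{Minimize } x_n\quad\text{subject to}\quad g_1=x_1\ge0,\qquad g_j=x_j-x_{j-1}^2\ge0,\quad j=2,\ldots,n.$$

The only solution is $x=0$, and the case $n=2$ is the first example of [6]. At a minimizer of (1.2) the multipliers $u_j=w_j/g_j$ satisfy $u_n=1$ and $u_j=2x_ju_{j+1}$.

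(i) For the classical algorithm this gives $g_n=r$ and $g_{j+1}=2x_jg_j$. The ratios $q_j=g_j/x_j$ satisfy $q_1=1$ and $q_{j+1}=2q_j/(1+2q_j)$, so they lie in $[\frac12,1]$. As $x_{j+1}=(1+2q_j)x_j^2$, we obtain

$$2x_j^2\le x_{j+1}\le3x_j^2,\qquad x_1(r)\ge\tfrac13(3r)^{1/2^{n-1}}. \tag{1.5}$$

With $n=10$ and $r=10^{-16}$ the error still exceeds $0.3$.

(ii) For the modified algorithm with exact minimization and $r_k=r_{k-1}/c$ we find, for $k\ge2$,

$$g_n(x^{(k)})=r_k,\qquad x_j^{(k)}g_j(x^{(k)})=x_j^{(k-1)}g_{j+1}(x^{(k)}).$$

If each $g_j$ is replaced by its linear part $x_j$, these equations have the solution $x_j^{(k)}=c^{\,n-j}r_k$. This suggests that each link of the chain costs the modified algorithm a constant factor, where it costs the classical algorithm a square root.

The purpose of this paper is to prove that the order $O(r)$ survives in general. We need one condition, which concerns each function separately and places no restriction on how the constraints meet.

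DEFINITION. *A convex function $h$ is* evenly curved *at $\bar x$ if, for small $e$,*

$$h(\bar x+e)=h(\bar x)+\nabla h(\bar x)^Te+\sum_\nu\psi_\nu(B_\nu e). \tag{1.6}$$

*Here the sum is finite (possibly empty), the $B_\nu$ are matrices, and the $\psi_\nu$ are continuously differentiable with $\psi_\nu(0)=0$. We require that, for some $p_\nu>1$ and $\alpha,\beta>0$, and for all small $z$,*

$$z^T\nabla\psi_\nu(z)\ge\alpha\|z\|^{p_\nu},\qquad\|\nabla\psi_\nu(z)\|\le\beta\|z\|^{p_\nu-1}. \tag{1.7}$$

*If every $p_\nu=2$ then $h$ is* quadratically curved *at $\bar x$. The MPP is evenly (quadratically) curved if $f$ and all the $-g_i$ are so at each point of $X^*$.*

REMARK 1.1. A twice continuously differentiable convex function is quadratically curved if the null space of its Hessian does not depend on $x$. One term suffices in (1.6), with the rows of $B$ a basis for the orthogonal complement of this null space. This covers convex quadratics, and also logarithms of sums of exponentials of affine functions. Thus *every convex quadratically constrained programme, and every geometric programme in convex form, is quadratically curved.* The evenly curved functions are closed under addition. They also include $\|Bx-b\|^p$ for $p>1$, and $\phi(b^Tx)$ for $\phi$ convex and real analytic.

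Under (A1) and (A2) our results are as follows.

(a) If the MPP is evenly curved and $r_{k-1}/r_k$ is bounded, then $D(x^{(k)})=O(r_k)$ (Theorem 3.1). We assume no independence of gradients, second-order sufficiency or strict complementarity, and no uniqueness of the solution or the multipliers. Even curvature cannot be dropped (Example 3.1).

(b) Let the MPP be quadratically curved, with some constraint active throughout $X^*$, and let $d$ be its degree of degeneracy (Section 4). Then the classical error has exact order $r^{1/2^d}$. If $r_1<1$ and $r_k=r_{k-1}^\sigma$ with $\sigma>1$, the exact exponent for the modified algorithm is $(2-1/\sigma)^{-d}$ (Theorems 4.1 and 4.2).

(c) The gain is more than a change of parameter. For quadratic problem functions the modified algorithm, with $\sigma=1+1/n$, reaches $D\le\varepsilon$ in $O(n^2\sqrt m\log(1/\varepsilon))$ Newton steps for all sufficiently small $\varepsilon$, with an absolute constant (Theorem 5.1). Following the classical trajectory of Example 1.1 takes a number of steps of order at least $2^n\log(1/\varepsilon)$ (Remark 5.1).

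The closest earlier result is Theorem 3.1 of [6]. It allows nonconvex functions, which ours does not, but within our class it covers only problems with $d\le1$. Wright and Orban [18] weaken the independence assumption for the classical barrier while keeping second-order sufficiency. McCormick and Witzgall [7] describe the limits of classical trajectories for convex problems with many solutions. Polyak [13] combines multiplier weights with shifted constraints, which gives up feasibility, and Powell [14] analyses that method for degenerate linear programmes.

Exponents of the form $1/2^d$ are familiar from the error bounds of Wang and Pang [17] for convex quadratic inequalities and of Sturm [16] for matrix inequalities. Their effect on the accuracy of computed solutions is examined in [12, 15]. Recently Mohammad-Nezhad, Sampourmahani and Terlaky [8] have used a reparametrization of central paths to reduce the duality gap superlinearly without strict complementarity, under a uniform regularity hypothesis. The estimate in (a) does not follow from an error bound: the objective errors of both algorithms are $O(r)$, and by (1.5) this guarantees very little about the distance. Our proof instead compares the stationarity conditions at two consecutive steps.

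## 2. Properties of the modified barrier function algorithm

In this section we prove convergence, remove the directions along the solution set, and show that the constraints which are not always active can be neglected. The letter $C$ denotes positive constants that are independent of $k$ and $r$ and may change from line to line.

LEMMA 2.1. *The function $M(\cdot,w)$ attains its minimum for each $w>0$. The sequences $\{x^{(k)}\}$ and $\{u^{(k)}\}$ are bounded, $f(x^{(k)})-f^*=O(r_k)$, and $D(x^{(k)})\to0$. The same statements hold for the classical algorithm as $r\to0$, with $u_i=r/g_i(x(r))$.*

PROOF. By convexity and (A2) there is $\kappa>0$ such that $f(x)\ge\kappa\|x\|-C$ on $S$. Each $g_i$ is bounded above by an affine function. Hence $M$ has compact level sets, and the minimum is attained.

Let $x$ be strictly feasible, $u_i=w_i/g_i(x)$ and $\zeta=\nabla_xM(x,w)$. The convex function $f-\sum u_ig_i$ has gradient $\zeta$ at $x$, so for every $y$

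$$f(x)+\sum_iu_ig_i(y)\le f(y)+\sum_iw_i+\zeta^T(x-y). \tag{2.1}$$

If $\|\zeta\|\le\kappa/2$, the choice $y=\hat x$ gives

$$\|x\|+\|u\|\le C(1+\|w\|). \tag{2.2}$$

Take $w=r_ku^{(k-1)}$. Since $r_k\to0$ and $\pi_k=o(r_k)$, boundedness follows from (2.2). Then (2.1) with $y\in X^*$ gives $f(x^{(k)})-f^*=O(r_k)$, so every limit point is a solution. For the classical algorithm take $w_i=r$ and $\zeta=0$. ∎

For the rest of this section the MPP is evenly curved. Let $I$ index the constraints that vanish on all of $X^*$, and let $R$ index the others. Fix $x^*$ in the relative interior of $X^*$. By concavity $g_i(x^*)>0$ for $i\in R$. Let $V$ be the subspace spanned by $X^*-x^*$, and let $e=e(x)$ be the orthogonal projection of $x-x^*$ on $V^\perp$.

LEMMA 2.2. *There is $\delta>0$ such that, if $D(x)<\delta$, the functions $f$ and $g_i$, $i\in I$, have the same values and gradients at $x$ as at $x^*+e$, and these gradients are orthogonal to $V$. If also $x\in S$, then*

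$$\|e\|\le D(x)\le C\|e\|. \tag{2.3}$$

PROOF. Let $h$ be $f$ or one of the $-g_i$, $i\in I$, and let $\bar x,y\in X^*$. As $h$ is constant between $\bar x$ and $y$, we have $\nabla h(\bar x)^T(y-\bar x)=0$. By (1.7), $\psi_\nu(z)>0$ for small $z\ne0$. Hence (1.6) forces $B_\nu(y-\bar x)=0$ for every $\nu$. The vectors $y-\bar x$ span $V$, so $\nabla h$ is orthogonal to $V$ near $\bar x$.

By compactness this holds throughout the convex set $N=\{x;\ D(x)<\delta\}$ for some $\delta>0$. Now $\|e\|$ is the distance from $x$ to the affine hull of $X^*$, so $\|e\|\le D(x)$. Thus if $x\in N$ then $x^*+e\in N$, and the two points differ by a vector in $V$. This proves the first statement.

Reduce $\delta$ so that the $g_i$, $i\in R$, are positive within distance $\delta$ of $x^*$. For $x\in S\cap N$ with $e\neq0$ put

$$z=x^*-\frac{\delta e}{2\|e\|},\qquad \tau=\frac{\|e\|}{\|e\|+\delta/2},\qquad y=(1-\tau)x+\tau z,$$

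and put $y=x$ if $e=0$. Then $y\in N$ and $e(y)=0$, so $f(y)=f^*$ and $g_i(y)=0$ for $i\in I$. By concavity $g_i(y)\ge0$ for $i\in R$. Hence $y\in X^*$, and $\|x-y\|\le C\|e\|$. ∎

It is convenient to give the objective the index $0$. Put $I_0=I\cup\{0\}$, $a_0=-\nabla f(x^*)$ and $a_i=\nabla g_i(x^*)$. Near $X^*$ we have

$$f^*-f(x)=a_0^Te-h_0(e),\qquad g_i(x)=a_i^Te-h_i(e),\quad i\in I, \tag{2.4}$$

where each $h_i\ge0$ is a sum of terms $\psi_\nu(B_\nu e)$ satisfying (1.7). Define

$$s_i^{(k)}=g_i(x^{(k)})\quad(i\ge1),\qquad s_0^{(k)}=r_k,\qquad u_0^{(k)}=1.$$

Then, for $i=0$ as well as for the constraints,

$$r_ku_i^{(k-1)}=u_i^{(k)}s_i^{(k)},\qquad u_i^{(k)}=u_i^{(0)}\pi_k\Big/\prod_{l=1}^ks_i^{(l)}. \tag{2.5}$$

Write $e^{(k)}=e(x^{(k)})$. For large $k$ the stationarity condition takes the form

$$\sum_{i\in I_0}u_i^{(k)}\bigl(a_i-\nabla h_i(e^{(k)})\bigr)=\eta^{(k)},\qquad\|\eta^{(k)}\|\le\pi_k+C\sum_{i\in R}u_i^{(k)}. \tag{2.6}$$

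The next theorem extends the super fast decay of inactive multipliers found in [6]. The argument given there needs a positive lower bound for $g_i(x^{(k)})$. We cannot assume one, since a constraint in $R$ may vanish on part of $X^*$.

THEOREM 2.1. *Let the MPP be evenly curved. Then $\sum_{i\in R}u_i^{(k)}\le C^k\pi_k$. For each $i\in I_0$ and each fixed integer $q\ge0$,*

$$\|\eta^{(k)}\|=o\Bigl(u_i^{(k)}\prod_{l=0}^{q-1}s_i^{(k-l)}\Bigr). \tag{2.7}$$

*For the classical algorithm the corresponding vector satisfies $\|\eta\|=O(r)$.*

PROOF. Let $y=x^*+e^{(k)}$. As $y-x^{(k)}\in V$, this vector is orthogonal to the gradients at $x^{(k)}$ of $f$ and of the $g_i$, $i\in I$. So (1.4) gives

$$\sum_{i\in R}u_i^{(k)}\nabla g_i(x^{(k)})^T(y-x^{(k)})\le C\pi_k.$$

By concavity and (2.5),

$$\sum_{i\in R}u_i^{(k)}g_i(y)\le r_k\sum_{i\in R}u_i^{(k-1)}+C\pi_k. \tag{2.8}$$

Here $g_i(y)\to g_i(x^*)>0$. Thus $v_k=\pi_k^{-1}\sum_{i\in R}u_i^{(k)}$ satisfies $v_k\le C(v_{k-1}+1)$, which proves the first statement.

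Now (2.5) and (2.6) give

$$\|\eta^{(k)}\|/u_i^{(k)}\le\prod_{l=1}^k\bigl(Cs_i^{(l)}\bigr).$$

For $i\in I_0$ the factors tend to zero. Hence so does the product of the first $k-q$ of them, and (2.7) follows. For the classical algorithm the right-hand side of (2.8) is replaced by $r|R|$. ∎

## 3. Demonstration of $O(r)$ convergence

The multipliers of a highly degenerate problem tend to zero at widely different rates, so an estimate in norm loses all but the largest. We avoid this by testing (2.6) against one fixed vector, the limiting direction of the error. The terms that do not act in this direction then vanish exactly, however large their multipliers.

THEOREM 3.1. *Let the MPP be convex and evenly curved, and let* (A1) *and* (A2) *hold. Let $u^{(0)}>0$, and let $r_k$ decrease to zero with $r_{k-1}\le cr_k$ for some constant $c$. Then*

$$D(x^{(k)})\le Cr_k\qquad\text{for all }k. \tag{3.1}$$

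*If $\nabla f(x^*)\ne0$, then also $D(x^{(k)})\ge r_k/C$ for large $k$.*

PROOF. By (2.3) we need only bound $\|e^{(k)}\|/r_k$. Suppose it is unbounded. Then there is a subsequence along which it tends to infinity and is at least as large as all its earlier values. All limits below are taken along this subsequence.

Put $\rho=\|e^{(k)}\|$. Then $\rho\to0$ and $r_k=o(\rho)$. For each fixed $l\ge0$,

$$\|e^{(k-l)}\|\le c^l\rho,\qquad s_i^{(k-l)}=O(\rho),\quad i\in I_0. \tag{3.2}$$

We may assume that $e^{(k)}/\rho$ tends to a unit vector $t\in V^\perp$. Let $\lambda_i=a_i^Tt$. Since $f(x^{(k)})-f^*=O(r_k)=o(\rho)$, (2.4) gives $\lambda_0=0$, and

$$s_i^{(k)}/\rho\to\lambda_i\ge0,\qquad i\in I_0. \tag{3.3}$$

Let $J=\{i\in I;\ \lambda_i>0\}$.

For $i\in I_0$ let $\omega_i$ be the sum of $\rho^{\,p_\nu-1}$ over those terms $\psi_\nu(B_\nu e)$ of $h_i$ for which $B_\nu t\ne0$. Then $\omega_i\to0$. We claim that

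$$t^T\nabla h_i(e^{(k)})\ge\omega_i/C,\qquad t^T\nabla h_i(e^{(k-1)})\le C\omega_i. \tag{3.4}$$

A term with $B_\nu t=0$ contributes nothing to either side. For any other term, $B_\nu t=B_\nu e^{(k)}/\rho+o(1)$, and (1.7) gives

$$(B_\nu t)^T\nabla\psi_\nu(B_\nu e^{(k)})\ge\bigl(\alpha\|B_\nu t\|^{p_\nu}-o(1)\bigr)\rho^{\,p_\nu-1}.$$

This proves the first inequality. The second follows from (1.7) and (3.2).

Multiplying (2.6) by $t^T$ gives

$$\sum_{i\in J}\lambda_iu_i^{(l)}=\sum_{i\in I_0}u_i^{(l)}\,t^T\nabla h_i(e^{(l)})+t^T\eta^{(l)},\qquad l=k-1,\ k. \tag{3.5}$$

Define

$$A=\sum_{i\in J}\lambda_iu_i^{(k)},\qquad\Omega=\sum_{i\in I_0}\omega_iu_i^{(k)}.$$

By (3.4) and the case $l=k$ of (3.5),

$$\Omega\le C\bigl(A+\|\eta^{(k)}\|\bigr). \tag{3.6}$$

We show next that $J\ne\varnothing$. Suppose that $J$ is empty. If every $B_\nu t$ were zero, then by (2.4) the point $x^*+\tau t$ would be a solution for small $\tau$. This is impossible, because $t\in V^\perp$. So some $h_i$ has a term with $B_\nu t\neq0$, and (3.6) gives $u_i^{(k)}\rho^{\,p_\nu-1}\le C\|\eta^{(k)}\|$. But (2.7) and (3.2) give $\|\eta^{(k)}\|=o(u_i^{(k)}\rho^q)$ for every $q$, which is a contradiction.

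Thus $A>0$. Using (2.7) with $q=0$ and some $i\in J$, together with (2.5) and (3.3), we obtain

$$\|\eta^{(k)}\|=o(A),\qquad\frac{r_k}{\rho}\|\eta^{(k-1)}\|=o\Bigl(\frac{u_i^{(k)}s_i^{(k)}}{\rho}\Bigr)=o(A).$$

In particular $\Omega\le CA$.

Now multiply the case $l=k-1$ of (3.5) by $r_k/\rho$, and replace $r_ku_i^{(k-1)}$ by $u_i^{(k)}s_i^{(k)}$. By (3.4),

$$\sum_{i\in J}\lambda_iu_i^{(k)}\frac{s_i^{(k)}}\rho\le C\sum_{i\in I_0}\omega_iu_i^{(k)}\frac{s_i^{(k)}}\rho+o(A). \tag{3.7}$$

By (3.3) the left-hand side is at least $A/C$. On the right, the terms with $i\notin J$ have $s_i^{(k)}/\rho\to0$, so their sum is at most $o(1)\Omega=o(A)$. The terms with $i\in J$ have $u_i^{(k)}\le CA$ and $\omega_i\to0$, so their sum is also $o(A)$. Hence $A=o(A)$. This contradiction proves (3.1).

Finally, if $a_0\ne0$ then (2.6) shows that $\sum_{i\in I}u_i^{(k)}$ is bounded away from zero. Hence, for large $k$,

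$$r_k\le Cr_k\sum_{i\in I}u_i^{(k-1)}=C\sum_{i\in I}u_i^{(k)}s_i^{(k)}\le C\|e^{(k)}\|. \qquad ∎$$

REMARK 3.1. In [6] the size of the active constraint values is used to measure the difficulty of a minimization. For $i\in I$ the numbers $\log(s_i^{(l)}/r_l)$ are bounded above, by (3.1). Their partial sums equal $\log(u_i^{(0)}/u_i^{(k)})$ and so are bounded below. Therefore

$$\frac1k\sum_{l=1}^k\bigl|\log(s_i^{(l)}/r_l)\bigr|\le C.$$

In this average sense every constraint in $I$ has a value of exact order $r$. We do not prove such a lower bound for each constraint at every step.

Some condition on the problem functions is needed in Theorem 3.1, even when they are convex polynomials.

EXAMPLE 3.1. Let $p\ge2$ be an integer.

$$\text{Minimize } f=x_1^2+x_1^4+\tfrac1{16}x_1^2(x_2-1)^2+x_2^{2p}\quad\text{subject to}\quad x_1\ge0.$$

To check convexity put $y=x_2-1$. Then

$$f_{11}\ge2+12x_1^2,\qquad f_{22}\ge x_1^2/8+12x_2^{2p-2},\qquad f_{12}^2=x_1^2y^2/16.$$

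If $|y|\le2$ then $f_{12}^2\le x_1^2/4\le f_{11}f_{22}$. If $|y|>2$ then $|x_2|\ge|y|/2>1$, and $f_{11}f_{22}\ge36x_1^2y^2$. So $f$ is convex, and the only solution is $x=0$.

Whatever the weight, a minimizer of (1.2) satisfies $16p\,x_2^{2p-1}=x_1^2(1-x_2)$. Near the solution, therefore, $x_2$ has exact order $x_1^{2/(2p-1)}$. Since $u^{(k)}$ is bounded, (1.3) gives $\limsup x_1^{(k)}/r_k\ge1$. With exact minimization it follows that

$$D(x^{(k)})\ge r_k^{2/(2p-1)}/C$$

for infinitely many $k$. Thus no positive exponent is valid for all convex polynomials. Moreover, no other choice of weights could make the error in this example comparable with the constraint value.

## 4. Exact orders of convergence

In this section the MPP is quadratically curved. For each $i\in I_0$ stack the matrices occurring in $h_i$ into one matrix $B_i$, which is zero if $h_i=0$. Then (1.7) gives, for small $e$ and all $t$,

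$$h_i(e)\ge\tfrac\alpha2\|B_ie\|^2,\qquad e^T\nabla h_i(e)\ge\alpha\|B_ie\|^2,\qquad|t^T\nabla h_i(e)|\le\beta\|B_it\|\,\|B_ie\|. \tag{4.1}$$

We sort the indices into levels $L_j$. The construction is a form of facial reduction [1], and is similar to that behind the degree of singularity in [17]. For $j=0,1,\ldots$ let

$$K_j=\{t\in V^\perp;\ a_i^Tt\ge0\ (i\in I_0),\ \ B_it=0\ (i\in L_0\cup\cdots\cup L_{j-1})\}, \tag{4.2}$$

and let $L_j$ consist of those $i\in I_0$, not in an earlier level, for which $a_i^Tt=0$ throughout $K_j$. By (A1) the Kuhn–Tucker conditions hold at $x^*$, so $0\in L_0$.

Adding one vector for each index, we find $t_j\in K_j$ with $a_i^Tt_j>0$ for all $i\in I_0$ outside $L_0\cup\cdots\cup L_j$. If such an index remains, then $L_j$ is not empty. For otherwise $x^*+\tau t_j$ would be, for small $\tau>0$, a solution at which a constraint in $I$ is positive. Hence $I_0$ is the union of nonempty levels $L_0,\ldots,L_d$. Also $K_{d+1}=\{0\}$, since for $t\in K_{d+1}$ the point $x^*+\tau t$ is a solution for small $\tau$.

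DEFINITION. *The integer $d$ is the* degree of degeneracy *of the MPP.*

For $j<d$, a vector $a_i$ with $i\in L_{j+1}$ is orthogonal to $K_{j+1}$ but not to $K_j$. So the dimension of the cone falls at each level, and $d\le n$. Under the hypotheses of [6] we have $d\le1$, and $L_1$ is the set of active constraints with zero multipliers. In Example 1.1, $d=n-1$.

Both algorithms are covered by the next lemma. We omit the argument $k$ or $r$. In the classical case we again put $s_i=g_i(x)$, $s_0=r$ and $u_0=1$. Let $L_{>j}$ be the union of the levels after $L_j$, and define

$$\xi_0=r,\qquad\xi_{j+1}=\xi_j+\sum_{i\in L_j}\|B_ie\|,\qquad U_j=\sum_{i\in L_j}u_i,\qquad\Gamma_j=\frac{U_j}{\min_{i\in L_j}u_i}.$$

LEMMA 4.1. *For either algorithm, for $0\le j\le d$ and $r$ sufficiently small,*

$$s_i+\|B_ie\|^2\le C\xi_j,\qquad i\in L_j, \tag{4.3}$$

$$\sum_{i\in L_{>j}}u_i\le C\xi_{j+1}U_j, \tag{4.4}$$

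$$\xi_{j+1}^2\le C\Gamma_j\Bigl\{\xi_j\xi_{j+1}+U_j^{-1}\Bigl(\sum_{i\in L_{>j}}u_is_i+\|\eta\|\,\|e\|\Bigr)\Bigr\}, \tag{4.5}$$

$$\|e\|\le C\Gamma_d\,\xi_d. \tag{4.6}$$

PROOF. By (2.4) and Lemma 2.1, $a_i^Te\ge0$ for $i\in I$, and $a_0^Te\ge-Cr$. Thus $e$ violates the linear conditions in (4.2) by at most $C\xi_j$. Hoffman's theorem [3] bounds the distance to a fixed nonempty polyhedron by a constant times the violation of its defining conditions. It gives

$$\operatorname{dist}(e,K_j)\le C\xi_j,\qquad0\le j\le d+1. \tag{4.7}$$

Hence $|a_i^Te|\le C\xi_j$ for $i\in L_j$, and (4.3) follows from (2.4) and (4.1). By Theorem 2.1, $\|\eta\|\le Cu_is_i$ for each $i\in I_0$, so

$$\|\eta\|\le CU_j\xi_j. \tag{4.8}$$

For $t\in K_j$ the earlier levels drop out of the stationarity condition (2.6), leaving

$$\sum_{i\in L_{>j}}u_i\,t^T\nabla g_i(x)=\sum_{i\in L_j}u_i\,t^T\nabla h_i(e)+t^T\eta. \tag{4.9}$$

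First take $t=t_j$. The coefficients $t_j^T\nabla g_i(x)$ on the left have positive limits. By (4.1) and (4.8) the right-hand side is at most $CU_j\xi_{j+1}$. This proves (4.4).

Next let $t$ be the point of $K_j$ nearest to $e$, so that $\|t\|\le\|e\|$ and $\|t-e\|\le C\xi_j$. By concavity and Lemma 2.2, $e^T\nabla g_i(x)\le s_i$ for $i\in I$. Using (4.4), the left-hand side of (4.9) is therefore at most

$$\sum_{i\in L_{>j}}u_is_i+CU_j\xi_j\xi_{j+1}.$$

By (4.1) the right-hand side is at least

$$\alpha\sum_{i\in L_j}u_i\|B_ie\|^2-CU_j\xi_j\xi_{j+1}-\|\eta\|\,\|e\|.$$

Since $\xi_{j+1}^2\le C\bigl(\xi_j\xi_{j+1}+\sum_{i\in L_j}\|B_ie\|^2\bigr)$, this proves (4.5).

Finally, (4.7) with $K_{d+1}=\{0\}$ gives $\|e\|\le C\xi_{d+1}$. As $L_{>d}$ is empty, (4.5) and (4.8) give $\xi_{d+1}\le C\Gamma_d\xi_d$, and (4.6) follows. ∎

The first consequence extends the orders $r$ and $r^{1/2}$ of [5] to every degree.

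THEOREM 4.1. *Let the MPP be convex and quadratically curved, let* (A1) *and* (A2) *hold, and let $I\ne\varnothing$. Then for small $r$ the classical minimizers satisfy*

$$r^{1/2^d}/C\le D(x(r))\le Cr^{1/2^d}.$$

PROOF. By (4.3), $\xi_{j+1}\le C\xi_j^{1/2}$, so $\xi_j\le Cr^{1/2^j}$. As $U_0$ is bounded, (4.4) gives

$$U_d\le C\xi_1\cdots\xi_d\le Cr^{1-1/2^d}.$$

For $i\in L_d$ we also have $s_i\le Cr^{1/2^d}$ and $u_is_i=r$. Hence $u_i$ and $s_i$ have exact orders $r^{1-1/2^d}$ and $r^{1/2^d}$. So $\Gamma_d$ is bounded, and (4.6) and (2.3) give the upper estimate. Since $I\ne\varnothing$, the level $L_d$ contains some $i\in I$. Then $s_i\le C\|e\|$ gives the lower estimate. ∎

We now reduce $r$ in the modified algorithm faster than Theorem 3.1 allows.

THEOREM 4.2. *Let the MPP be convex and quadratically curved, and let* (A1) *and* (A2) *hold. Let $r_1<1$ and $r_k=r_{k-1}^\sigma$ with $\sigma>1$, and put $\theta=(2-1/\sigma)^{-1}$. Then*

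$$\lim_{k\to\infty}\frac{\log g_i(x^{(k)})}{\log r_k}=\begin{cases}\theta^j,&i\in I\cap L_j,\\0,&i\in R,\end{cases} \tag{4.10}$$

*and $D(x^{(k)})\le r_k^{\,\theta^d+o(1)}$. If $I\ne\varnothing$, then $D(x^{(k)})=r_k^{\,\theta^d+o(1)}$.*

PROOF. Put

$$b_j=\theta+\cdots+\theta^j=\frac{\sigma}{\sigma-1}(1-\theta^j).$$

We prove by induction on $j\le d$ that $\xi_j^{(k)}\le r_k^{\,\theta^j+o(1)}$. This is clear for $j=0$. Suppose it holds up to $j$.

By (4.4), $U_j^{(k)}\le r_k^{\,b_j+o(1)}$. On the other hand $\log r_l=\sigma^{l-k}\log r_k$, so (2.5) and (4.3) give, for $i\in L_j$,

$$u_i^{(k)}\ge u_i^{(0)}\prod_{l=1}^kr_l^{\,1-\theta^j+o(1)}=r_k^{\,b_j+o(1)}.$$

The two bounds agree. Therefore, using (2.5) once more,

$$u_i^{(k)}=r_k^{\,b_j+o(1)},\qquad\Gamma_j^{(k)}=r_k^{\,o(1)},\qquad s_i^{(k)}=r_k^{\,\theta^j+o(1)},\qquad i\in L_j. \tag{4.11}$$

Let $j<d$. We apply (4.4) at step $k-1$, and then (2.5) and (4.3), to obtain

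$$\sum_{i\in L_{>j}}u_i^{(k)}s_i^{(k)}=r_k\sum_{i\in L_{>j}}u_i^{(k-1)}\le C\xi_{j+1}^{(k-1)}\,r_kU_j^{(k-1)}\le C\xi_{j+1}^{(k-1)}\xi_j^{(k)}U_j^{(k)}.$$

By (2.7) with $q=2$, the last expression also bounds $\|\eta^{(k)}\|$. Thus (4.5) becomes

$$\bigl(\xi_{j+1}^{(k)}\bigr)^2\le C\,\Gamma_j^{(k)}\xi_j^{(k)}\bigl(\xi_{j+1}^{(k)}+\xi_{j+1}^{(k-1)}\bigr). \tag{4.12}$$

Let $b=\liminf\,(\log\xi_{j+1}^{(k)}/\log r_k)$, which lies in $[0,1]$. By (4.11) and (4.12), $2b\ge\theta^j+b/\sigma$. Hence $b\ge\theta^{j+1}$, and the induction is complete.

So (4.11) holds for all $j\le d$, which proves (4.10) for $i\in I$. For $i\in R$, (2.5) and Theorem 2.1 give $C^{-k}\pi_k\le u_i^{(k)}\le C^k\pi_k$. Hence $|\log s_i^{(k)}|=O(k)=o(|\log r_k|)$.

The upper estimate for $D$ follows from (4.6) and (2.3). If $I\ne\varnothing$, the lower estimate follows from $s_i\le C\|e\|$ with $i\in I\cap L_d$. ∎

REMARK 4.1. As $\sigma$ runs from $\infty$ down to $1$, the exponent $\theta^d$ runs from the classical value $1/2^d$ up to the value $1$ of Theorem 3.1. The algorithm uses no knowledge of the levels. By (4.10) its constraint values reveal, in the limit, the set $I$, each level, and the degree $d$.

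## 5. Cost of the minimizations

An order of convergence in $r$ can always be improved by renaming the parameter, so it remains to count the work. In this section $f$ and the $-g_i$ are convex quadratics, $\hat x$ is given, and arithmetic is exact.

We use the following facts from [10, Chapter 4]. Let $F$ be a convex quadratic plus a combination of the functions $-\log g_i$ with coefficients at least $1$. Then $F$ is self-concordant. Suppose that $F$ has a positive definite Hessian and a minimizer $\bar x$, and define the Newton decrement

$$\lambda(x)=\bigl(\nabla F^T(\nabla^2F)^{-1}\nabla F\bigr)^{1/2}.$$

(N1) Damped Newton steps from $x$ reach $\lambda\le\frac19$ in $O(1+F(x)-F(\bar x))$ steps.

(N2) If $\lambda<1$, a full Newton step is strictly feasible, and the new decrement is at most $(\lambda/(1-\lambda))^2$.

(N3) If $\lambda(x)\le\frac19$, then $\nabla^2F(x)\preceq2\nabla^2F(\bar x)$.

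(N4) The function $\Phi=-\sum\log g_i$ satisfies $\nabla\Phi\nabla\Phi^T\preceq m\nabla^2\Phi$.

THEOREM 5.1. *Let the MPP be a convex quadratically constrained programme satisfying* (A1) *and* (A2). *Take $r_1<1$ and $r_k=r_{k-1}^{1+1/n}$, and stop at the first $k$ with $r_k\le\varepsilon^3$. There is $\varepsilon_0>0$, depending on the problem and the starting data, with the following property. For $\varepsilon\le\varepsilon_0$ the final point satisfies $D(x^{(k)})\le\varepsilon$, and all the minimizations together can be carried out to the accuracy* (1.4) *in at most*

$$C_0\,n^2\sqrt m\,\log(1/\varepsilon)$$

*strictly feasible Newton steps. Here $C_0$ is an absolute constant.*

PROOF. In Theorem 4.2 we have $1/\theta=1+1/(n+1)$ and $d\le n$, so $\theta^d>\exp(-1)>\frac13$. Hence $D(x^{(k)})\le r_k^{1/3}$ for large $k$, which proves the first assertion.

For the $k$th minimization we use a continuation in the weights, in the manner of target-following methods [4]. Let $w=r_ku^{(k-1)}$ and $\underline w=\min_iw_i$, and put

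$$F_\mu=\frac1\mu\Bigl\{f-\sum_i(w_i-\underline w)\log g_i\Bigr\}+\Phi,\qquad\mu\ge\underline w.$$

Then $F_{\underline w}=M(\cdot,w)/\underline w$. Each $F_\mu$ has a minimizer, by Lemma 2.1. Its Hessian is positive definite, because along a null vector all the $g_i$ would be constant and $f$ would be affine, contrary to (A2). So (N1)–(N3) apply. The minimization has three stages.

(i) Start from $\hat x$ with $\mu=\max(1,\underline w)$. The weights are bounded independently of $k$. By the growth estimates in the proof of Lemma 2.1, so is $F_\mu(\hat x)-\min F_\mu$. Hence, by (N1), at most $C$ steps give $\lambda\le\frac19$.

(ii) Replace $\mu$ by $\mu'=\mu/(1+\tau)$, where $\tau=1/(9\sqrt m)$, except that the last step is shortened to end at $\underline w$. Then

$$\nabla F_{\mu'}=(1+\tau)\nabla F_\mu-\tau\nabla\Phi,\qquad\nabla^2F_{\mu'}\succeq\nabla^2F_\mu\succeq\nabla^2\Phi.$$

By (N4) the new decrement is at most $(1+\tau)/9+\tau\sqrt m<\frac14$. By (N2), one Newton step restores $\lambda\le\frac19$. We reach $\mu=\underline w$ after $O(1+\sqrt m\,|\log\underline w|)$ steps.

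(iii) At the minimizer $\bar x$ of $M(\cdot,w)$, (2.2) bounds both $\bar x$ and the ratios $w_i/g_i(\bar x)$. Hence $\|\nabla^2F_{\underline w}(\bar x)\|\le C/\underline w^2$, and (N3) gives $\|\nabla_xM\|\le C\lambda$. By (N2), a further $O(\log\log(C/\pi_k))$ steps achieve (1.4).

The constraint values are bounded, so (2.5) gives $\underline w\ge C^{-k}\pi_k$. Also

$$\log(1/\pi_k)=\sum_{l\le k}\log(1/r_l)\le(n+1)\log(1/r_k). \tag{5.1}$$

Since $\log(1/r_k)$ grows geometrically, the $k$th minimization takes $O(n\sqrt m\log(1/r_k))$ steps for large $k$, with an absolute constant. Using (5.1) again, the first $k$ minimizations take $C+O(n^2\sqrt m\log(1/r_k))$ steps. At termination $r_k\ge\varepsilon^6$, and the result follows. ∎

REMARK 5.1. No such bound is possible for methods that stay near the classical trajectory. The argument is in the spirit of Monteiro and Wright [9]. In Example 1.1 with $n\ge2$, fix $\Lambda\ge1$ and a starting point. Consider a polygonal path each point of which agrees coordinatewise, within a factor $\Lambda$, with some $x(r)$. By (1.5),

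$$2\Lambda^{-3}\le x_n/x_{n-1}^2\le3\Lambda^3$$

along the path. Suppose one segment runs from $x$ to $y$, with $y_{n-1}=\tau x_{n-1}$ and $\tau<1$. At $z=\tau x+(1-\tau)y$ we have $z_n\ge\tau x_n$ and $z_{n-1}\le2\tau x_{n-1}$. Hence $\tau\ge1/(6\Lambda^6)$.

On the other hand, by (1.5), $x_1\le\varepsilon$ requires $x_{n-1}\le\Lambda(3\Lambda\varepsilon)^{2^{n-2}}$. As $\varepsilon\to0$ the number of segments is therefore at least

$$\bigl(2^{n-2}-o(1)\bigr)\frac{\log(1/\varepsilon)}{\log(6\Lambda^6)}.$$

Theorem 5.1 gives $O(n^{5/2}\log(1/\varepsilon))$ steps for the same problem.

REMARK 5.2. Like the estimates of [6], ours are asymptotic. We have not bounded the constant in (3.1), or the threshold $\varepsilon_0$, in terms of the size of the data. Theorem 5.1 is therefore not a polynomial time bound. It shows that the ultimate cost of each further correct figure in $x$ is polynomial in $n$ and $m$, whatever the degree of degeneracy.
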